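# What the Quantile Huber Loss Learns: Reward Norms and Truncated Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

QR-DQN, TQC and the quantile version of adaptive distributional double Q-learning are trained with the quantile Huber loss, which the convergence theory of quantile temporal-difference learning does not cover. We study the tabular algorithm with arbitrary mixing weights, $m$ atoms, Huber threshold $\kappa$ and discount factor $\gamma\ge 1/2$. For every policy with an irreducible chain and all rewards in $[0,\kappa]$, the learned value is a discretised $L^q$ norm of the reward divided by $1-\gamma$, up to constants that depend only on the chain. The exponent solves $\gamma^q=q-1$. For sparse rewards of both signs, long horizons, many atoms and $\kappa$ above the range of the returns, we find the exact asymptotics. The learned value is a universal function of the two truncated second moments of the reward, and it has the sign of their difference. In control, if one-step errors are at most $\kappa$, their upper semivariance bounds the asymptotic overestimation. This bound is sharp up to a factor of order $\sqrt{\log m}$.

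## 1 Introduction

Overestimation in Q-learning is usually attributed to the maximum in the update, and double Q-learning (van Hasselt, 2010) was designed to counter it. Birr et al., 2024 proposed adaptive distributional double Q-learning (ADDQ), which mixes the Q- and double Q-targets with local weights. The weights are computed from the left-truncated variance of the learned distributions (Mavrin et al., 2019), because only upward deviations affect a maximum. ADDQ has a categorical and a quantile version. Convergence to $Q^*$ is proved for the first, see also Döring et al., 2025. The second uses the quantile Huber loss of QR-DQN (Dabney et al., 2018), as does TQC (Kuznetsov et al., 2020), and is given without a convergence result. This article asks what it estimates.

For the unsmoothed quantile loss the answer is reassuring. Rowland et al., 2024 prove that policy evaluation converges to a set of fixed points whose error is of order $1/m$, and finite-sample bounds are available (Cheng et al., 2026). Less is known for the Huber loss. Its minimisers are M-quantiles (Breckling and Chambers, 1988), which become expectiles (Newey and Powell, 1987) for large $\kappa$. Rowland et al., 2019 observed that using expectiles as samples makes the learned variance collapse. Jullien et al., 2025 report a collapse towards the mean for Huber agents on Atari, see also Zhang et al., 2026. These works concern the spread of the learned distribution. A risk-neutral agent acts on its mean.

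We show that the mean itself estimates a different quantity. The resulting bias needs no maximum, does not vanish with more data, and survives every choice of mixing weights. There are three results.

(i) For irreducible chains, $\gamma\geq1/2$ and rewards in $[0,\kappa]$, we determine the learned value up to constants, for all reward laws and all $m$. The mean reward is replaced by a norm whose order is set by the discount factor (Theorem 2).

(ii) For sparse signed rewards, long horizons, and large $m$ and $\kappa$, we determine it exactly. It depends on the chain and the rewards only through the stationary moments $\mathbb E R_+^2$ and $\mathbb E R_-^2$ (Theorem 3). It can be positive when the true value is negative.

(iii) In control, for $\gamma\ge1/2$ and one-step errors at most $\kappa$, we bound the overestimation by the upper semivariance of these errors (Theorem 4).

Truncated variances thus do govern the overestimation of quantile ADDQ. The relevant ones belong to the one-step noise, and they enter through the loss.

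## 2 Problem setting and heuristics

Fix a finite Markov decision process with bounded rewards and discount factor $\gamma\in[1/2,1)$. We write $x=(s,a)$ for state-action pairs. Let $\tau_i=\frac{2i-1}{2m}$ for $i=1,\dots,m$ and let $\kappa>0$. The derivative of the quantile Huber loss is
$$\psi_\tau(u)=\tau\min(u_+,\kappa)-(1-\tau)\min(u_-,\kappa).$$
There are two tables $c\in\{A,B\}$ with atoms $\theta^c_t(x,i)$ and values $Q^c_t(x)=\frac1m\sum_i\theta_t^c(x,i)$. The following is Algorithm 2 of Birr et al., 2024, together with its policy evaluation variant.

**Algorithm 1** Quantile ADDQ, one update

1. Choose a table $c$, a pair $x$ and a step size $\alpha\in[0,1]$ based on the past. Let $\bar c$ be the other table.
2. Sample a reward $R$ and a next state $S'$ at $x$.
3. Choose $a'$ greedily for $Q^c(S',\cdot)$ (*control*), or sample it from a policy $\pi$ (*evaluation*). Put $X'=(S',a')$ and choose any $\beta\in[0,1]$.
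4. For every $i$, add to $\theta^c(x,i)$ the amount
$$\frac\alpha m\sum_{j=1}^m\Big[\beta\,\psi_{\tau_i}\big(R+\gamma\theta^c(X',j)-\theta^c(x,i)\big)+(1-\beta)\,\psi_{\tau_i}\big(R+\gamma\theta^{\bar c}(X',j)-\theta^c(x,i)\big)\Big].$$

The choice $\beta=1$ is tabular QR-DQN. Initial atoms are deterministic and arbitrary. We assume throughout that, for each table and pair, the step sizes almost surely satisfy $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$. Nothing is assumed about $\beta$. Multiplying rewards, atoms and $\kappa$ by a common positive factor leaves the algorithm unchanged.

Below, $J$ is uniform on $\{1,\dots,m\}$ and $U$ is uniform on $(0,1)$, both independent of everything else. For a target $Z$ put
$$I^+(y)=\mathbb E\min((Z-y)_+,\kappa),\qquad I^-(y)=\mathbb E\min((y-Z)_+,\kappa),$$
so that $\mathbb E\psi_\tau(Z-y)=\tau I^+(y)-(1-\tau)I^-(y)$.

A first example shows the size of the effect. Let $\kappa=1$ and let $Z$ be a Bernoulli($p$) variable. The root at level $\tau$ is $\tau p/(\tau p+(1-\tau)(1-p))$. As $p\to0$, the mean of the $m$ roots is asymptotic to $p\,(\sum_{j\le m}\frac2{2j-1}-1)$. For the standard choice $m=200$ this is about $6.26\,p$.

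The loss does not preserve means, but it has a conservation law of its own. Let $\rho_\kappa(u)=\int_0^u\min(t,\kappa)\,dt$ be the Huber loss on $u\ge0$.

**Proposition 1.** *Let $Z$ take values in an interval of length $K$, let $\theta_i$ solve $\mathbb E\psi_{\tau_i}(Z-\theta_i)=0$, and put $Y=\theta_J$. Then*
$$\big|\mathbb E\rho_\kappa((Z-Y)_+)-\mathbb E\rho_\kappa((Z-Y)_-)\big|\le\frac{\kappa K}{2m}.$$

*Proof.* We have $\theta_i>y$ if $\tau_iI^+(y)>(1-\tau_i)I^-(y)$, and $\theta_i<y$ under the reverse strict inequality. Counting indices gives
$$\big|\mathbb P(Y>y)\,(I^++I^-)(y)-I^+(y)\big|\le\frac{(I^++I^-)(y)}{2m}\le\frac\kappa{2m}.\tag{1}$$
The left side equals $|\mathbb P(Y>y)I^-(y)-\mathbb P(Y\le y)I^+(y)|$ and vanishes outside the interval. Integrate over $y$ and use Fubini's theorem. □

Formula (1) is a finite-$m$ form of the observation of Jones, 1994 that M-quantiles are quantiles of a related law. As $\kappa\to0$, Proposition 1 says that the temporal-difference errors $Z-Y$ have mean nearly zero. For large $\kappa$ it says instead that their two *truncated second moments* nearly agree.

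The following heuristic explains the exponent in our first theorem. For large $\kappa$, $m$ and $y$, formula (1) reads $\mathbb P(Y>y)\approx\mathbb E(Z-y)_+/y$. Discounting and projecting therefore turn a tail $y^{-q}$ into $\frac{\gamma^q}{q-1}y^{-q}$ (compare Bellini et al., 2014). The tail reproduces itself when
$$\gamma^q=q-1.\tag{2}$$
A rare reward feeds such a tail, and the tail pulls the bulk of the atoms upwards. From now on $q$ is the unique solution of (2). It lies in $[4/3,2)$ and satisfies $2-q\le2(1-\gamma)$. For $\gamma=0.99$ it is about $1.98$.

## 3 Learned values in policy evaluation

Let $\mathcal X$ be the set of pairs used by $\pi$, and let $P$ be the transition matrix on $\mathcal X$. The reward $R_x$ at $x$ may be correlated with the next pair. For a random variable $R\ge0$ define
$$\|R\|_{q,m}=\Big(\frac1m\sum_{i=1}^mr_i^q\Big)^{1/q},\qquad r_i=m\int_{(i-1)/m}^{i/m}F_R^{-1}(u)\,du.$$
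This is $\mathbb ER$ for $m=1$, and it tends to the $L^q$ norm as $m\to\infty$.

**Theorem 2.** *Run Algorithm 1 in evaluation mode with $\gamma\in[1/2,1)$, and suppose that*

*(i) $P$ is irreducible,*

*(ii) all rewards lie in $[0,\kappa]$.*

*Put $N=\max_x\|R_x\|_{q,m}$. There are constants $c_P,C_P>0$, depending only on $P$, such that almost surely, for both tables and all $x\in\mathcal X$,*
$$\frac{c_PN}{1-\gamma}\le\liminf_{t\to\infty}Q^c_t(x)\le\limsup_{t\to\infty}Q^c_t(x)\le\frac{C_PN}{1-\gamma}.$$

The true value is at most $\max_x\mathbb ER_x/(1-\gamma)$. A Bernoulli($p$) reward has norm of order $p\min(m,1/p)^{1-1/q}$. For rare rewards the overestimation factor therefore grows polynomially with the number of atoms, while more atoms reduce the error bound for the unsmoothed loss.

With rewards of both signs, the two tails pull in opposite directions. The next theorem gives the exact outcome. Let $\mu$ be the stationary law of $P$, and let $\mathbb E_\mu$ refer to a transition started from $\mu$.

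**Theorem 3.** *There is a function $v(\sigma_+,\sigma_-)$, defined for $\sigma_\pm\ge0$ with $\sigma_+^2+\sigma_-^2=1$, with the following property. Fix any irreducible $P$. Consider a sequence of evaluation problems with this matrix, with rewards scaled so that $\mathbb E_\mu R^2=1$ and bounded by $|R|\le B$. The reward laws, $B$, $\gamma$, $m$ and $\kappa$ vary along the sequence. Suppose that*

*(i) $\mathbb E_\mu|R|\to0$ and $\mathbb E_\mu R_\pm^2\to\sigma_\pm^2$,*

*(ii) $(1-\gamma)\log B\to0$,*

*(iii) $\kappa>2B/(1-\gamma)$ and $m(1-\gamma)^2/B^2\to\infty$.*

*Then in each problem $Q^A_t$ and $Q^B_t$ converge almost surely to the same deterministic limit $\hat Q$, and along the sequence*
$$(1-\gamma)\hat Q(x)\to v(\sigma_+,\sigma_-)\qquad\text{for all }x\in\mathcal X.$$
*Moreover $v(\sigma_-,\sigma_+)=-v(\sigma_+,\sigma_-)$, and for $\sigma_+\neq\sigma_-$*
$$0.19\le\frac{v(\sigma_+,\sigma_-)}{\sigma_+-\sigma_-}\le\frac1{\sqrt2}.$$
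*This ratio tends to $\sqrt2/\pi$ as $\sigma_+-\sigma_-\to0$.*

Condition (i) says that rewards are sparse, and it implies $(1-\gamma)Q^\pi\to0$. The mean reward then has no influence on the leading term of $\hat Q$. For nonnegative rewards, in the original units,
$$\hat Q(x)\sim v(1,0)\,\frac{(\mathbb E_\mu R^2)^{1/2}}{1-\gamma}.$$
In this regime the algorithm ranks policies by their root-mean-square reward.

The number $v$ is the speed of a travelling wave of the expectile map. For $\sigma_+=\sigma_-$ the wave stands still. It is then the scaled Student $t_2$ law, whose expectiles equal its quantiles (Koenker, 1993).

## 4 Overestimation in control

Let $V^*(s)=\max_aQ^*(s,a)$, and let $\xi_x=R+\gamma V^*(S')-Q^*(x)$ be the one-step error at $x$.

**Theorem 4.** *Run Algorithm 1 in control mode on any finite MDP with $\gamma\in[1/2,1)$ and $\xi_x\le\kappa$ for all $x$. Put $\bar\sigma^2=\max_x\mathbb E(\xi_x)_+^2$. There is an absolute constant $C$ such that almost surely, for both tables and all $x$,*
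$$\limsup_{t\to\infty}Q^c_t(x)\le Q^*(x)+\frac{C\bar\sigma\sqrt{1+\log m}}{1-\gamma}.$$

The bound involves neither the numbers of states and actions nor the lower semivariance. It is sharp up to the logarithm. Take one state, $\kappa=1$, a Bernoulli($1/m$) reward and $(1-\gamma)\log m\le1$. Then $\bar\sigma\le m^{-1/2}$ and $N=m^{-1/q}\ge m^{-1/2}/e$. By Theorem 2, the overestimation is at least of order $\bar\sigma/(1-\gamma)$ for large $m$.

The bias also changes decisions. Consider a start state with actions *left* and *right*, which lead to two absorbing states with one action each. On each side, the first step and all later steps have the same reward law.

**Corollary 5.** *In each of the following cases, the greedy action of both tables is almost surely* left *from some time on.*

*(i) Let $\kappa=1$. Left pays Bernoulli($1/m$), and right pays $\frac12c_1m^{-1/q}$ deterministically, where $c_1$ is the constant $c_P$ of the one-state chain. Right is better by the factor $\frac12c_1m^{1-1/q}$, which is unbounded in $m$.*

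*(ii) Let $p$ be small, $\gamma=1-p$, $m\ge p^{-4}$ and $\kappa>2/p$. Left pays $1$ with probability $p$ and $-2p$ otherwise. Right pays the negative of this reward. The true value of left is negative and that of right is positive.*

## 5 Summary and limitations

The quantile Huber loss balances truncated losses where the quantile loss balances means. Under the assumptions above, bootstrapping turns this into a value that is governed by higher moments of the reward. Mixing two tables does not help, since both carry the same bias. A direct remedy is to shift all atoms after each step so that their mean performs the scalar update. The means then follow the same recursion as in categorical ADDQ.

The constant $c_P$ in our proof decays exponentially with the diameter of the chain. The exact law needs a large threshold and many atoms, whereas Theorem 2 covers $\kappa=1$ with rewards in $[0,1]$ and every $m$. We have no closed form for $v$. Theorem 4 is an upper bound and does not assert convergence in control. Function approximation is not treated.

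## References

Bellini, F., B. Klar, A. Müller, and E. Rosazza Gianin (2014). "Generalized quantiles as risk measures". *Insurance: Mathematics and Economics* 54.

Berestycki, H. and L. Nirenberg (1991). "On the method of moving planes and the sliding method". *Boletim da Sociedade Brasileira de Matemática* 22.

Birr, M., M. Bîrsan, and L. Döring (2024). "Adaptive Distributional Double Q-learning". *EWRL*.

Breckling, J. and R. Chambers (1988). "M-quantiles". *Biometrika* 75.

Cheng, Z., X. Li, Y. Peng, and Z. Zhang (2026). "A Finite-Sample Analysis of Quantile Temporal-Difference Learning". arXiv:2608.27313.

Dabney, W., M. Rowland, M. G. Bellemare, and R. Munos (2018). "Distributional reinforcement learning with quantile regression". *AAAI*.

Döring, L., B. Wille, M. Birr, M. Bîrsan, and M. Slowik (2025). "ADDQ: Adaptive Distributional Double Q-Learning". *ICML*.

Jones, M. C. (1994). "Expectiles and M-quantiles are quantiles". *Statistics & Probability Letters* 20.

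Jullien, S., R. Deffayet, J.-M. Renders, P. Groth, and M. de Rijke (2025). "Distributional Reinforcement Learning with Dual Expectile-Quantile Regression". *UAI*.

Koenker, R. (1993). "When are expectiles percentiles?" *Econometric Theory* 9.

Kuznetsov, A. et al. (2020). "Controlling overestimation bias with truncated mixture of continuous distributional quantile critics". *ICML*.

Mavrin, B. et al. (2019). "Distributional Reinforcement Learning for Efficient Exploration". *ICML*.

Newey, W. K. and J. L. Powell (1987). "Asymmetric least squares estimation and testing". *Econometrica* 55.

Robbins, H. and D. Siegmund (1971). "A convergence theorem for non negative almost supermartingales and some applications". *Optimizing Methods in Statistics*.

Rowland, M., R. Dadashi, et al. (2019). "Statistics and Samples in Distributional Reinforcement Learning". *ICML*.

Rowland, M., R. Munos, et al. (2024). "An Analysis of Quantile Temporal-Difference Learning". *JMLR* 25.

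Tsitsiklis, J. N. (1994). "Asynchronous Stochastic Approximation and Q-Learning". *Machine Learning* 16.

van Hasselt, H. (2010). "Double Q-learning". *NeurIPS*.

Zhang, Z., M. Yang, R. Chen, S. Xie, and H. Xiong (2026). "Quantile Geometry Regularization for Distributional Reinforcement Learning". arXiv:2605.08182.

## A Comparison with barriers

We first reduce the stochastic algorithm to deterministic inequalities, using the envelope argument of Tsitsiklis, 1994. The tool is the theorem of Robbins and Siegmund, 1971. If $V_t,a_t,b_t\ge0$ are adapted, $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-a_t+b_t$ and $\sum b_t<\infty$ almost surely, then almost surely $V_t$ converges and $\sum a_t<\infty$.

For a table $w$, put $w'(j)=w(X',j)$ in evaluation and $w'(j)=\max_{a'}w((S',a'),j)$ in control. Define
$$H_w(x,i)=\mathbb E\,\psi_{\tau_i}\big(R+\gamma w'(J)-w(x,i)\big).$$
We call $w$ an *upper barrier* if $H_w<0$ everywhere. In evaluation, we call it a *lower barrier* if $H_w>0$ everywhere.

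**Lemma 6.** *For an upper barrier, $\limsup_t\theta^c_t\le w$ entrywise, almost surely. For a lower barrier, $\liminf_t\theta_t^c\ge w$.*

*Proof.* Every update is a convex combination of the old atom and the targets, so the atoms stay bounded. Fix $t_0$ and a rational $d>0$. Let $E$ be the event that both tables are at most $w+d$ at all times $t\ge t_0$.

Fix $c,x,i$, and let $\alpha_t$ be the step size, set to zero when $(c,x)$ is not updated. Define on the whole probability space $y_{t_0}=\theta^c_{t_0}(x,i)$ and
$$y_{t+1}=y_t+\frac{\alpha_t}m\sum_j\psi_{\tau_i}\big(R_t+\gamma w'_t(j)+\gamma d-y_t\big).$$
The map $(y,z)\mapsto y+\alpha\psi_\tau(z-y)$ is nondecreasing in both arguments. Hence $\theta^c_t(x,i)\le y_t$ on $E$, whatever the weights are. For $e_t=(y_t-w(x,i)-\gamma d)_+$, monotonicity of $\psi_\tau$ gives
$$\mathbb E[e_{t+1}^2\mid\mathcal F_t]\le e_t^2-2\alpha_te_t|H_w(x,i)|+\kappa^2\alpha_t^2.$$
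So $e_t$ converges and $\sum\alpha_te_t<\infty$, which forces $e_t\to0$. Thus $\limsup\theta_t^c\le w+\gamma d$ almost surely on $E$.

There are countably many choices of $(t_0,d)$. The finite random variable $D=\limsup_t\max(\theta_t-w)_+$ therefore satisfies $D\le\gamma D$, and so $D=0$. The lower bound is symmetric. □

## B Proofs of Theorems 2 and 4

**Lemma 7.** *There is an absolute constant $\eta>0$ with the following property. Let $R\in[0,\kappa]$ satisfy $\|R\|_{q,m}=\eta$. Then there are $w_1,\dots,w_m>0$ with mean at most $4$ such that*
$$\mathbb E\psi_{\tau_i}(R+\gamma w_J-w_i-7)<0\quad\text{for all }i.$$

*Proof.* **Step 1: Construction.** Put $\bar R=r_J$. With probability $1/2$, let $V$ have the law $\eta^{-q}\mathbb E[\bar R^q;\bar R\in\cdot\,]$. Otherwise let $V=\min(\kappa,5m^{1/q})$. Then $0<V\le\kappa$. Define
$$f(y)=\mathbb E\frac V{V+y},\qquad T(y)=y^{-q}e^{-y/\kappa}f(y).$$
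The function $T$ is a convex decreasing bijection of $(0,\infty)$. Put $W=T^{-1}(U)$, $u_i=1-\tau_i$ and $w_i=T^{-1}(u_i)$.

Since $T^{-1}$ is convex, Jensen's inequality on each cell gives $\mathbb Eg(w_J)\le\mathbb Eg(W)$ for convex nondecreasing $g$. Since $T(y)\le y^{-q}$, we have $\mathbb Ew_J\le q/(q-1)\le4$ and $w_i\le2m^{1/q}$. Fix $i$ and put $y=w_i+7\le10m^{1/q}$.

**Step 2: The discounted tail.** By (2),
$$\mathbb E(\gamma W-y)_+\le\int_y^\infty T(z/\gamma)\,dz\le(q-1)\int_y^\infty T(z)\,dz\le\min(y,\kappa)T(y)-\Delta,$$
where
$$\Delta=(q-1)\int_y^\infty z^{-q}e^{-z/\kappa}\big(f(y)-f(z)\big)\,dz.$$
For $V\ge y/2$ and $z\in[4V,8V]$ we have $\frac V{V+y}-\frac V{V+z}\ge\frac13-\frac15$ and $e^{-z/\kappa}\ge e^{-8}$. Hence $\Delta\ge2c_0\,\mathbb E[V^{1-q};V\ge y/2]$ with an absolute $c_0>0$. If $y<2\kappa$, this gives
$$\Delta\ge c_0\Big(\eta^{-q}\,\mathbb E[\bar R;\bar R\ge y/2]+\tfrac15m^{1/q-1}\Big).$$
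At most one quantile cell of $R$ straddles $y/2$, so
$$\mathbb E(R-y/2)_+\le\mathbb E[\bar R;\bar R\ge y/2]+r_m/m,\qquad r_m/m\le\eta\,m^{1/q-1}.$$
Take $\eta=\min(c_0/5,1/(8e))$. Then $\Delta\ge\mathbb E(R-y/2)_+$. This also holds for $y\ge2\kappa$, where the right side vanishes.

**Step 3: Adding the reward.** For $0\le t\le\min(y/2,\kappa)$ we have $T(y-t)\le8eT(y)$. Since $\mathbb ER\le\eta$,
$$\mathbb E(R+\gamma W-y)_+-\mathbb E(\gamma W-y)_+=\mathbb E\int_0^R\mathbb P(\gamma W>y-t)\,dt\le T(y)+\mathbb E(R-y/2)_+.$$
Also $T(y)\le u_i(1-7/y)e^{-7/\kappa}$. For $Z=R+\gamma w_J$ we obtain
$$I^+(y)\le\min(y,\kappa)\,T(y)\Big(1+\frac1y\Big)\Big(1+\frac1\kappa\Big)\le u_i\min(y,\kappa)\Big(1-\frac6y\Big).$$
For $z\ge0$ we have $\min((y-z)_+,\kappa)\ge\min(y,\kappa)(1-z/y)$. As $\mathbb EZ\le5$, it follows that $I^-(y)\ge\min(y,\kappa)(1-5/y)$. Hence $\tau_iI^+(y)<u_iI^-(y)$. □

**Proof of Theorem 4.** We may replace $\bar\sigma$ by any larger number, so assume $\bar\sigma>0$. By Markov's inequality, every $\xi_x$ is stochastically dominated by $\tilde R=\min(\kappa,\bar\sigma U^{-1/2})$. The $n$-th largest cell average of $\tilde R$ is at most $2\bar\sigma\sqrt{m/n}$. Therefore $\tilde N=\|\tilde R\|_{q,m}\le2\bar\sigma\sqrt{1+\log m}$.

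Rescale so that $\tilde N=\eta$, apply Lemma 7 to $\tilde R$, and put
$$w(x,i)=Q^*(x)+\frac7{1-\gamma}+w_i.$$
Then $H_w(x,i)=\mathbb E\psi_{\tau_i}(\xi_x+\gamma w_J-w_i-7)<0$. In the original units, Lemma 6 gives $\limsup Q^c_t\le Q^*+9\tilde N/(\eta(1-\gamma))$. □

**Proof of Theorem 2.** If $N=0$, the constant tables $\pm\varepsilon$ are barriers for every $\varepsilon>0$. Assume $N>0$.

**Step 1: Upper bound.** Let $\tilde R$ have quantile function $\max_xF_{R_x}^{-1}$. It dominates every $R_x$, lies in $[0,\kappa]$, and satisfies $\|\tilde R\|_{q,m}\le|\mathcal X|N$. The preceding barrier, with $0$ in place of $Q^*$, gives $C_P=9|\mathcal X|/\eta$.

**Step 2: Construction of a lower barrier.** Let $x^*$ attain $N$, with cell averages $r_i$. Let $k(x)$ be the length of a shortest path from $x$ to $x^*$, and let $p_0$ be the least positive entry of $P$. Put
$$a_k=(p_0/32)^{k+1}\quad(k\ge-1),\qquad\lambda=\min_xa_{k(x)},\qquad\varepsilon=1/32.$$
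Let $R'=r_J$ if $J$ is among the top $\lceil m/4\rceil$ indices, and $R'=0$ otherwise. Its $L^q$ norm $N'$ is at least $N/4$. Rescale so that $N'=2/\lambda$, and define for $y\ge1$
$$S(y)=\frac{y^{-q}}{4N'^q}\,\mathbb E[R'^q;\lambda R'\ge y].$$
This function is nonincreasing and left-continuous, and it vanishes beyond $\lambda r_m$. It satisfies $yS(y)\le1/4$ and $S(1)\ge1/8$.

To each $x$ we attach two groups of points in $[1,\infty)$.

- The *tail points* are placed so that exactly $\lfloor mS(y)\rfloor$ of them are at least $y$, for every $y\ge1$.
- The *reward points* are the numbers $a_{k(x)}r_i\ge1$ with $i$ among the top $\lceil m/4\rceil$ indices.

Together there are at most $\lfloor m/4\rfloor+\lceil m/4\rceil\le\lceil m/2\rceil$ points. Let the top entries of $w(x,\cdot)$ be these points minus $1$, in increasing order. Set the remaining entries to $0$ if $\tau_i\ge1/2$, and to $\varepsilon\log\tau_i$ if $\tau_i<1/2$.

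Fix $x$, and put $k=k(x)$ and $Z=R+\gamma w(X',J)$. We will show that
$$\mathbb E\psi_{\tau_i}(Z-w(x,i)-\varepsilon)>0\quad\text{for all }i.\tag{3}$$

**Step 3: The upward force.** Let $L(y)=\mathbb P(a_kR'\ge y)$. We claim that for $y\ge1$
$$I^+(y-1+\varepsilon)\ge(y-\varepsilon)S(y)+2yL(y).\tag{4}$$
The right side vanishes for $y>a_kr_m$, so assume $y\le a_kr_m$. Then $\Lambda=\mathbb E[R';a_kR'\ge y]$ is at least $r_m/m$.

Replace $R$ by $R/2$ if $x=x^*$, and by $0$ otherwise. This decreases $Z$ and makes it at most $\kappa$, so the clipping in $I^+$ is inactive. With $\bar y=y+\varepsilon$, a point $y'$ at the successor contributes at least $(\gamma y'-\bar y)_+/m$.

By (2) and $q\ge4/3$, we have $\gamma\int_{\bar y/\gamma}^bt^{-q}dt\ge\bar y^{1-q}-3b^{1-q}$ for every $b>0$. The tail points therefore contribute at least
$$\gamma\int_{\bar y/\gamma}^\infty S(t)\,dt-\frac{\lambda r_m}m\ \ge\ \bar y^{1-q}y^qS(y)-\lambda^{1-q}N'^{-q}\Lambda-\lambda\Lambda\ \ge\ (y-\varepsilon)S(y)-2\lambda\Lambda.$$

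There is a further contribution of at least $\frac{p_0}2\mathbb E(a_{k-1}R'/2-2y)_+$. If $k\ge1$, it comes from the reward points of a successor at distance $k-1$. If $k=0$, it comes from the reward. Indeed, for $z\geq 0$,
$$(R/2+\gamma w-z)_+\ge(\gamma w-z)_++(R/2-z)_+\mathbf 1_{w\ge0}.$$
At least half of the entries of every successor are nonnegative, and Jensen's inequality allows us to replace $R$ by $R'$.

On $\{a_kR'\ge y\}$ we have $2y\le a_{k-1}R'/4$. The further contribution is thus at least $4a_k\Lambda\ge2\lambda\Lambda+2yL(y)$. This proves (4).

**Step 4: The downward force.** We have $Z\ge\varepsilon\log\tau_J$, so Jensen's inequality gives $I^-(z)\le\mathbb E(z-\varepsilon\log U)_+$. Hence
$$I^-(z)\le z+\varepsilon\quad(z\ge0),\qquad I^-(\varepsilon\log(e\tau))\le e\varepsilon\tau.$$
We check (3) in three cases.

Suppose $w(x,i)=y-1$ comes from one of the points. Then $u=1-\tau_i$ is at most $1/2$ and at most $S(y)+L(y)$. By (4), at $z=y-1+\varepsilon$,
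$$(1-u)I^+(z)\ge(y-\varepsilon)(S(y)+L(y))-uyS(y)\ge u\big(y-\varepsilon-\tfrac14\big)>uI^-(z).$$

Suppose $\tau_i\ge1/2$ and $w(x,i)=0$. Then (4) gives $I^+(\varepsilon)\ge(1-\varepsilon)/8>2\varepsilon\ge I^-(\varepsilon)$.

Suppose $\tau_i<1/2$. At $z=\varepsilon\log(e\tau_i)\le\varepsilon$ we have $\tau_iI^+(z)\ge\tau_i(1-\varepsilon)/8>e\varepsilon\tau_i\ge I^-(z)$.

By (3), the table $w+\varepsilon/(1-\gamma)$ is a lower barrier. Its mean at each $x$ is at least $\varepsilon/(1-\gamma)-\varepsilon\ge1/(64(1-\gamma))$. Returning to the original units multiplies this by $\lambda N'/2\ge\lambda N/8$. Lemma 6 gives $c_P=\lambda/512$. □

## C Proofs of Theorem 3 and Corollary 5

**Remark 8** (Notation). In this section $\psi_\tau(u)=\tau u_+-(1-\tau)u_-$. The expectile $e_\tau(Z)$ of an integrable $Z$ is the unique root of $y\mapsto\mathbb E\psi_\tau(Z-y)$. It is monotone in $Z$ and commutes with translations. The map $\tau\mapsto e_\tau(Z)$ is the quantile function of the law with tail $\mathbb E(Z-y)_+/\mathbb E|Z-y|$.

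A *wave* for $P$ with speed $h$ and tails $(\sigma_+,\sigma_-)$ is a family $(y_x)$ of quantile functions of integrable laws such that, with $X'\sim P(x,\cdot)$,
$$y_x(\tau)+h=e_\tau(y_{X'}(U)),\qquad\lim_{\tau\to1}\sqrt{1-\tau}\,y_x(\tau)=\frac{\sigma_+}{\sqrt2},\qquad\lim_{\tau\to0}\sqrt\tau\,y_x(\tau)=-\frac{\sigma_-}{\sqrt2}.$$
A wave for the one-state chain is a wave for every $P$. Reflecting a wave negates its speed and exchanges its tails.

The next proof is a version of the sliding method (Berestycki and Nirenberg, 1991).

**Lemma 9.** *Two waves for $P$ with the same tails have the same speed.*

*Proof.* Let $Y=y_{X'}(U)$, $e=e_\tau(Y)$ and $\varepsilon>0$. We first show
$$e_\tau(Y-\varepsilon U^{-1/2})\ge e-\varepsilon(\tau^{-1/2}+1).\tag{5}$$
For $\tau\le1/2$, the function $\psi_\tau$ is superadditive, so the left side is at least $e-\varepsilon e_{1-\tau}(U^{-1/2})$. A direct calculation gives $e_{1-\tau}(U^{-1/2})=1+\sqrt{(1-\tau)/\tau}$, which proves (5).

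For $\tau\ge1/2$, the function $\psi_\tau$ is convex, so
$$\mathbb E\psi_\tau\big(Y-e+\varepsilon(2-U^{-1/2})\big)\ge\varepsilon\,\mathbb E\big[\psi_\tau'(Y-e)(2-U^{-1/2})\big]\ge0.$$
The last inequality holds because, given $X'$, both factors are nondecreasing in $U$ and the second has mean zero. The left side of (5) is thus at least $e-2\varepsilon$, which suffices.

Now let $(y,h)$ and $(\tilde y,\tilde h)$ be the two waves. Their tails agree, so
$$D=\sup_{x,\tau}\big[y_x(\tau)-\varepsilon\tau^{-1/2}-\tilde y_x(\tau)-\varepsilon(1-\tau)^{-1/2}\big]$$
is finite. Monotonicity of expectiles, (5) and the reflection of (5) give
$$y_x(\tau)+h-\varepsilon(\tau^{-1/2}+1)\le D+\tilde y_x(\tau)+\tilde h+\varepsilon((1-\tau)^{-1/2}+1).$$
Taking the supremum yields $h\le\tilde h+2\varepsilon$. Let $\varepsilon\to0$ and exchange the waves. □

**Lemma 10.** *The speed $h$ of a one-state wave with $\sigma_+^2+\sigma_-^2=1$ has the sign of $\sigma_+-\sigma_-$. If $\sigma_+>\sigma_-$, then*
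$$h\le\frac{\sigma_+-\sigma_-}{\sqrt2},\qquad\sqrt2\,\pi\sigma_-h\le\sigma_+^2-\sigma_-^2\le(\sqrt2\,\pi\sigma_++h)h.$$

*Proof.* Let $Z$ be the wave shifted by $-h$, and translate so that $\mathbb EZ=0$. Let $F$ be its distribution function and $M(y)=\mathbb E|Z-y|>0$, so that $M'=2F-1$. By Remark 8, the wave equation reads $M(y)M'(y-h)=y$.

The function $W(y)=M(y)^2-y^2=4\,\mathbb E(Z-y)_+\,\mathbb E(y-Z)_+$ tends to $2\sigma_\pm^2$ as $y\to\pm\infty$. Almost everywhere,
$$W'(y)=4M(y)\big(F(y)-F(y-h)\big).\tag{6}$$
This proves the statement on the sign.

Let $h>0$. Since $M\ge\sqrt W$, equation (6) gives $(\sqrt W)'\ge2(F(y)-F(y-h))$ where $W>0$. Almost everywhere on $\{W=0\}$ the increment of $F$ vanishes, again by (6). Integrating gives $\sqrt2(\sigma_+-\sigma_-)\ge2h$.

Integrating (6) itself, with an independent copy $Z'$,
$$\sigma_+^2-\sigma_-^2=2\int_0^h\mathbb E|Z-Z'+t|\,dt.$$
The integrand lies in $[G,G+t]$, where $G=\mathbb E|Z-Z'|=\mathbb EM(Z)$.

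Let $T_\pm$ be the scaled $t_2$ variable with $\mathbb E|T_\pm-y|=M_\pm(y):=\sqrt{y^2+2\sigma_\pm^2}$. Since $W$ is monotone, $M_-\le M\le M_+$. Hence
$$G\le\mathbb EM_+(Z)=\mathbb EM(T_+)\le\mathbb EM_+(T_+)=\pi\sigma_+/\sqrt2.$$
In the same way $G\ge\pi\sigma_-/\sqrt2$. □

**Proof of Theorem 3.** Put $K=2B/(1-\gamma)$. Since $1\le B\,\mathbb E_\mu|R|$, the assumptions give $B\to\infty$, $\gamma\to1$, $(1-\gamma)\log K\to0$ and $K^2/m\to0$. The letter $A$ denotes constants depending only on $P$, and bounds hold far enough along the sequence.

**Step 1: Convergence of the algorithm.** The map $\theta\mapsto\big(e_{\tau_i}(R+\gamma\theta(X',J))\big)_{x,i}$ is a $\gamma$-contraction in the maximum norm. It preserves the tables with entries in $[-K/2,K/2]$. At its fixed point $\theta^*$, all temporal-difference errors lie in $[-K,K]\subset(-\kappa,\kappa)$. There the Huber score equals $\psi_\tau$ of Remark 8 and is strictly increasing. So $\theta^*\pm\varepsilon$ are barriers for every $\varepsilon>0$, and both tables converge to $\theta^*$ by Lemma 6.

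**Step 2: A flux identity.** Let $b=\max_x\mathbb E[R+\gamma\theta^*(X',J)]$. After passing to a subsequence and negating all rewards if necessary, we may assume $b\ge0$. Put
$$h=(1-\gamma)b,\qquad Y_x=\theta^*(x,J)-b,\qquad Z_x=R-h+\gamma Y_{X'},\qquad z_x=\mathbb EZ_x.$$
Then $\max_xz_x=0$, and the atoms of $Y_x$ are the $\tau_i$-expectiles of $Z_x$. Write
$$S_x(y)=\mathbb P(Y_x>y),\qquad f_x(y)=\mathbb E(Y_x-y)_+,\qquad C_x(y)=\mathbb E(Z_x-y)_+.$$
By (1),
$$S_x(y)\big(y-z_x+2C_x(y)\big)=C_x(y)+O(K/m),\tag{7}$$
and the error vanishes outside an interval of length $K$.

Integrate (7) over $y>t$ and average over $x\sim\mu$. For a stationary transition, $Y=Y_{X'}$ has the $\mu$-mixture of the laws of the $Y_x$. Therefore, uniformly in $t$,
$$\tfrac12\mathbb E_\mu\big[(R-h+\gamma Y-t)_+^2-(Y-t)_+^2\big]=\sum_x\mu(x)\Big[(t-z_x)f_x(t)+2\int_t^\infty S_xC_x\,dy\Big]+o(1).\tag{8}$$
The reflected identity holds for $-R,-h,-Y_x,-Z_x$.

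**Step 3: Tightness.** For $t\ge1$ we have $(R-h+\gamma Y-t)_+\le|R|+(Y-t)_+$. The left side of (8) is thus at most $\frac12+\mathbb E_\mu|R|\max_xf_x(t)$. As $z_x\le0$, it follows that $f_x(t)\le A/t$. In particular $\mathbb E(Y_x)_+\le A$.

Next we use
$$z_x=\mathbb ER_x-h+\gamma\sum_{x'}P(x,x')\mathbb EY_{x'}.$$
At a pair with $z_x=0$ this gives $h\le A$. If $z_x\ge-A$, it gives $\mathbb EY_{x'}\ge-A$ for every successor $x'$. At least half of the atoms of $Y_{x'}$ are at most $z_{x'}\le0$, so $z_{x'}\ge-A$ as well. By irreducibility, $|z_x|\le A$ and $\mathbb E|Y_x|\le A$ for all $x$.

For $t\ge1$, the left side of the reflected identity is at most $\mathbb E_\mu[(|R|+h)^2/2+(|R|+h)|Y|]\le A$. Its right side then bounds $(t-A)\,\mathbb E(-Y_x-t)_+$ by a constant. Altogether,
$$\mathbb E(|Y_x|-t)_+\le A/t\qquad(t\ge1).\tag{9}$$
Since $|Y_x|\le K$, this gives $\mathbb EY_x^2\le A\log K$. Hence $(1-\gamma)\mathbb EY_x^2\to0$.

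**Step 4: The limit is a wave.** By (9), the $Y_x$ are uniformly integrable. Pass to a subsequence along which $h$ and the laws of the $Y_x$ converge, and keep the notation for the limits. Then $Z_x=Y_{X'}-h$ in law, and (7) holds almost everywhere without error. This is the wave equation. It remains to identify the tails.

Fix $t\ge1$. For real $a$ and $r$,
$$|(a+r)_+^2-a_+^2-r_+^2|\le2|a||r|.$$
Apply this with $a=\gamma Y-h-t$ and $r=R$. The error has mean at most $A\,t\,\mathbb E_\mu|R|\to0$. Replacing $\gamma Y$ by $Y$ costs $o(1)$ by Step 3. The bounds $S_x(y)=O(y^{-2})$ and $C_x(y)\le A$ justify dominated convergence on the right of (8). In the limit,
$$\frac{\sigma_+^2}2-\sum_x\mu(x)\int_t^{t+h}f_x(y)\,dy=\sum_x\mu(x)\Big[(t-z_x)f_x(t)+2\int_t^\infty S_xC_x\,dy\Big].$$
Letting $t\to\infty$ gives $t\sum_x\mu(x)f_x(t)\to\sigma_+^2/2$.

Put $g_x(s)=e^sf_x(e^s)$, which is bounded for $s\ge0$. Since $C_x(y)=(Pf)_x(y+h)$, equation (7) gives $S_x(y)=(Pf)_x(y)/y+O(y^{-3})$. Therefore
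$$g'(s)=(I-P)g(s)+O(e^{-s}).$$
On the invariant subspace $\{g:\mu\cdot g=0\}$, all eigenvalues of $I-P$ have positive real part. By variation of constants, the component of a bounded solution in this subspace tends to zero. Hence $g_x(s)\to\sigma_+^2/2$, and $y^2S_x(y)\to\sigma_+^2/2$ for every $x$.

The reflected argument gives $y^2\,\mathbb P(Y_x<-y)\to\sigma_-^2/2$. These are the tail conditions of Remark 8. If we negated the rewards in Step 2, we now reflect the wave back.

**Step 5: Conclusion.** We have $(1-\gamma)\hat Q(x)=h+(1-\gamma)\mathbb EY_x$. So every subsequence has a further subsequence along which $(1-\gamma)\hat Q(x)$ converges to the speed of a wave for $P$ with tails $(\sigma_+,\sigma_-)$.

Apply this to the one-state problems with rewards $\pm p^{-1/2}$ of probabilities $p\sigma_\pm^2$ and reward $0$ otherwise. Take $\gamma=1-p$, $m\ge p^{-4}$ and $\kappa$ large, and let $p\to0$. This shows that a one-state wave with these tails exists. Define $v(\sigma_+,\sigma_-)$ as its speed. By Lemma 9, all subsequential limits equal $v(\sigma_+,\sigma_-)$, for every $P$.

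Antisymmetry follows by reflection. The remaining claims follow from Lemma 10, since $(\sqrt2\,\pi+1/\sqrt2)^{-1}>0.19$. □

**Proof of Corollary 5.** All successor states have a single action, so control and evaluation coincide. A barrier for an absorbing state also serves for the start action leading to it, because both have the same reward law and successor. The bounds and limits above therefore hold for the two start actions.

In (i), Theorem 2 gives $\liminf Q^c_t(\text{left})\ge c_1m^{-1/q}/(1-\gamma)$. For a deterministic reward $r$, the constant tables $r/(1-\gamma)\pm\varepsilon$ are barriers. So $Q^c_t(\text{right})$ converges to half of this lower bound.

In (ii), the mean reward on the left is $-p+2p^2<0$. After rescaling, Theorem 3 applies as $p\to0$, with tails $(1,0)$ on the left and $(0,1)$ on the right. Since $v(1,0)>0>v(0,1)$, the limit for left exceeds that for right when $p$ is small. □
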